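\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dep}{\Sigma}
\newcommand{\R}{\mathcal{R}}
\newcommand{\head}[1]{\mathit{head}(#1)}
\newcommand{\body}[1]{\mathit{body}(#1)}
\newcommand{\terms}[1]{\mathit{terms}(#1)}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\enc}[1]{\langle #1\rangle}
\newcommand{\tp}[1]{\mathbf{#1}}
\newcommand{\pr}[1]{\mathit{#1}}
\newcommand{\ra}{\rightarrow}
\newcommand{\la}{\leftarrow}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\sloppy

\title{\textbf{Ontological Queries under Sticky-Join TGDs:\\ Datalog Rewriting in Polynomial Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conjunctive query posed against linear, sticky or sticky-join TGDs can be
compiled into a union of conjunctive queries over the database, but this union
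may be doubly exponential. We give an algorithm that, for all three classes and
with no bound on the arity, produces an equivalent Datalog program in
polynomial time. The program uses two fixed constants. Its recursion is bounded
independently of the data, so it is a compact description of a first-order
query. We then determine the cost of removing the recursion. For constant-free
sticky-join TGDs with one head-atom and arity $\omega$, nonrecursive Datalog
rewritings have worst-case size $2^{\Theta(\omega\log\omega)}$, up to a factor
polynomial in the input. The lower bound is unconditional, and it holds even
if the rewriting may use constants and built-in predicates. Finally,
sticky-join TGDs have polynomial-size first-order rewritings with constants if
and only if every polynomial-time problem is solvable in polylogarithmic space.
\end{abstract}

\section{Introduction}

This paper studies how quickly an ontological query can be compiled into a
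query that mentions only the database. We give a compilation that runs in
polynomial time for linear, sticky and sticky-join constraints, and we examine
how far its target language can be weakened. The present section introduces the
problem and explains the idea of the algorithm on an example.

\paragraph{Query Rewriting.}
An ontology is here a finite set $\dep$ of \emph{tuple-generating
dependencies} (TGDs), that is, rules that may assert the existence of objects
missing from the data. A \emph{rewriting} of a Boolean conjunctive query (BCQ)
$q$ under $\dep$ is a query $q_\dep$ such that, for every database $D$, we have
$D\models q_\dep$ iff $D\cup\dep\models q$. The main result of Gottlob, Orsi
and Pieris~\cite[Theorems~6 and~7]{GOP11} concerns the algorithm
\textsf{TGD-rewrite}, which generates a rewriting as a union of conjunctive
queries (UCQ). It states that the algorithm is sound and complete for arbitrary
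TGDs, and terminates for linear, sticky and sticky-join sets.

\paragraph{The Cost of Rewriting.}
Termination does not imply efficiency. Under sticky TGDs, every UCQ rewriting
may have size doubly exponential in the arity~\cite{GOP14}, so a fast algorithm
has to describe the union without listing it. Polynomial descriptions are known
when the arity is bounded~\cite{GS12,Price14} and, with some preprocessing of
the database, when the TGDs are linear~\cite{GMP23}. To our knowledge, none was
known for sticky or sticky-join sets in general. Both sticky-join sets and
small nonrecursive programs are named as directions for research
in~\cite{GOP11}.

\paragraph{Naming Nulls.}
Consider the following sticky set about suppliers and their contracts:
\[
\begin{array}{rcl}
\sigma_1&:&\pr{supplier}(X),\pr{site}(Y)\ra\exists Z\,\pr{contract}(Z,X,Y)\\
\sigma_2&:&\pr{contract}(Z,X,Y)\ra\pr{party}(Z,X)\\
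\sigma_3&:&\pr{contract}(Z,X,Y)\ra\pr{covers}(Z,Y)\\
\sigma_4&:&\pr{party}(Z,X),\pr{certified}(X)\ra\pr{audited}(Z,X).
\end{array}
\]
Together with the facts $\pr{supplier}(\pr{acme})$,
$\pr{certified}(\pr{acme})$ and $\pr{site}(\pr{oslo})$, it entails the query
\[
q()\la\pr{audited}(Z,\pr{acme}),\pr{covers}(Z,\pr{oslo}).
\]
A Datalog program cannot invent the contract, but it can derive
$\pr{contract}(*,\pr{acme},\pr{oslo})$, where $*$ stands for ``something''.
Occurrences of $*$ in different atoms must not be joined. Our program therefore
chooses one derived atom, replaces $*$ in it by a name $\nu_1$, and runs the
rules again. Every fact of the second run carries the chosen atom in extra
arguments. All choices are thus explored side by side, and within each of them
$\nu_1$ denotes a single object and may be joined. We shall see that one such
round per query variable is enough. A round needs just one copy of each TGD,
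which keeps the program small.

\paragraph{Contributions and Roadmap.}
Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:family} isolates the
property of the three classes on which we rely. The new results follow.
\begin{itemize}
\item In Section~\ref{sec:rewriting} we present the algorithm
\textsf{Pattern-rewrite}. For linear, sticky and sticky-join sets of any arity
it computes, in polynomial time, a Datalog rewriting with two additional
constants and with recursion bounded independently of the data
(Theorem~\ref{thm:main}). Unfolding this program gives a UCQ rewriting, as
in~\cite{GOP11}. For arbitrary TGDs the program is sound, and it becomes
complete as the number of rounds grows.
\item In Section~\ref{sec:recursion} we show that the recursion cannot be
removed cheaply. For constant-free sticky-join TGDs with one head-atom and
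arity $\omega$, nonrecursive Datalog costs a factor
$2^{\Theta(\omega\log\omega)}$ (Theorem~\ref{thm:ndl}). Polynomial first-order
rewritings with constants exist for sticky-join sets exactly if
$\textsc{ptime}$ is contained in polylogarithmic space (Theorem~\ref{thm:fo}).
\end{itemize}

\section{Rewriting-Based Data Access}\label{sec:related}

Backward chaining into UCQs goes back to the work of Calvanese et al.\ on
DL-Lite~\cite{CDLLR07}. The algorithm of~\cite{GOP11} applies it to TGDs, and
its successor \textsf{XRewrite}~\cite{GOP14} comes with a doubly exponential
upper bound for sticky sets and with examples that require doubly exponential
size. K\"onig et al.~\cite{KLMT15} compute a minimal UCQ rewriting whenever a
finite one exists. The lower bound concerns the output, so it applies to all of
these methods.

The closest work is that of Gottlob and Schwentick~\cite{GS12}, continued
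in~\cite{Price14}. Their nonrecursive program guesses a chase sequence that
entails the query, and is polynomial in the length of this sequence. For sticky
and sticky-join sets this length is polynomial under a fixed schema, but it can
be exponential in the arity. Our program never writes the sequence down. We do
adopt their use of auxiliary constants. Gottlob, Manna and
Pieris~\cite{GMP14,GMP23} study polynomial rewritings that may also preprocess
the database, and obtain them for linear TGDs of unbounded arity. Datalog has
been used as a target by Orsi and Pieris~\cite{OP11} for linear TGDs. Ahmetaj,
Ortiz and \v{S}imkus~\cite{AOS18} obtain polynomial programs for atomic queries
and guarded TGDs with boundedly many variables.

Two kinds of negative results are known. Kikot et al.~\cite{KKPZ12} derive
exponential lower bounds from monotone circuit complexity, but only for
rewritings without auxiliary constants; see also~\cite{BKKPZ18}. Moreover,
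query answering under sticky sets is \textsc{exptime}-complete~\cite{CGP10},
while nonrecursive programs and first-order queries are evaluated in
\textsc{pspace}. Such rewritings therefore cannot be \emph{computed} in
polynomial time unless these classes coincide (cf.~\cite{GMP14}). This leaves
open whether small ones \emph{exist}, which is the question addressed in
Section~\ref{sec:recursion}. We follow the circuit method of~\cite{KKPZ12}, but
use depth in place of size.

Freezing nulls and resuming the chase, once per query variable, is an idea of
Leone et al.~\cite{LMTV12}. It was applied to weakly-sticky sets by Bertossi
and Milani~\cite{BM21}. Their procedures run on a given database and freeze
all current nulls at once. We freeze one null per round and record the choice
in the arguments of the program. The resulting certificates are a forward
counterpart of the alternating procedure behind the \textsc{exptime} bound
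of~\cite{CGP10,CGP12}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Databases and Queries}

Let $\Delta_c$ be the set of constants and $\Delta_z$ the set of labeled nulls,
and let $[k]=\{1,\ldots,k\}$. An \emph{instance} is a set of atoms over
$\Delta_c\cup\Delta_z$. A \emph{database} is a finite instance without nulls. A
BCQ $q$ has a nonempty set $\body{q}$ of atoms over variables and constants. It
holds in an instance if a homomorphism that fixes the constants maps $\body{q}$
into the instance.

A \emph{Datalog program} $\Pi$ is a finite set of safe rules and facts,
possibly with constants, whose heads do not use database predicates. We write
$D\models\Pi$ if it derives the nullary predicate $\pr{goal}$ from $D$. It is
\emph{nonrecursive} if no predicate depends on itself. A first-order sentence
may use equality and constants, and its quantifiers range over the constants of
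the database and of the sentence. The \emph{size} $|\cdot|$ of a query or set
of rules is its number of symbols.

\subsection{Tuple-Generating Dependencies}

A TGD $\sigma$ has the form
$\phi(\tp{X},\tp{Y})\ra\exists\tp{Z}\,\psi(\tp{X},\tp{Z})$, with nonempty body
$\phi$ and head $\psi$. Constants are allowed. The variables $\tp{X}$ are its
\emph{frontier}, and $\sigma$ is \emph{full} if $\tp{Z}$ is empty. We write
$D\cup\dep\models q$ if $q$ holds in every instance that contains $D$ and
satisfies $\dep$.

Every head is assumed to be a single atom. The logspace reduction to this case
preserves the three classes we consider~\cite[Section~5]{GOP11}. It may
increase the arity, so bounds that mention the arity refer to single-head TGDs.

For given $q$ and $\dep$ we use the following parameters: $\R$ is the set of
their predicates, $\omega\geq1$ bounds the arity, $m\geq1$ bounds the number of
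body-atoms of a TGD, $n$ is the number of variables of $q$, and $K$ is the set
of constants of $\dep$. We put
\[
d\ =\ |\R|\cdot(|K|+2\omega)^{\omega}.
\]

\subsection{The Chase}

A \emph{trigger} $(\sigma,h)$ consists of a TGD and a homomorphism from its
body to the current instance. Applying it extends $h$ by distinct fresh nulls
for the existential variables and adds $h(\head{\sigma})$. The \emph{chase} of
$D$ applies every trigger once, in a fixed fair order. It satisfies $q$ iff
$D\cup\dep\models q$~\cite{FKMP05,CGP12}.

The \emph{trigger of} a chase atom $\alpha\notin D$ is the first trigger
$(\sigma,h)$ that produces it. The atoms of $h(\body{\sigma})$ are the
\emph{parents} of $\alpha$. A null $z$ first appears in its \emph{birth atom}
$\beta(z)$. We order the nulls by time of birth, breaking ties arbitrarily.

\section{The Sticky Family}\label{sec:family}

\subsection{Syntactic Conditions}

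A TGD is \emph{linear} if it has one body-atom. The other two classes, due to
Cal\`i, Gottlob and Pieris~\cite{CGP10,CGP12}, are defined by marking
variables, and we state them in the form used below. Suppose that we have
specified which TGDs \emph{feed} which body-atoms. The \emph{marked} variables
form the least set such that a body variable $V$ of $\sigma$ is marked whenever
\begin{itemize}
\item $V$ does not occur in $\head{\sigma}$, or
\item $\sigma$ feeds an atom that has a marked variable at every position at
which $\head{\sigma}$ has $V$.
\end{itemize}

\paragraph{Sticky Sets.}
Let each TGD of $\dep$ feed all body-atoms in $\dep$ that have the predicate of
its head. Then $\dep$ is \emph{sticky} if no marked variable occurs twice in a
body.

\paragraph{Sticky-Join Sets.}
The \emph{expansion} $\dep^*$ is the least set of TGDs, up to renaming, that
contains $\dep$ and is closed under the following operation. Take a body-atom
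$b$ in $\dep^*$ and a renamed copy of some $\sigma\in\dep$. Suppose that $b$
and $\head{\sigma}$ have a most general unifier $\gamma$ that identifies no
existential variable of $\sigma$ with a constant or with another variable of
$\sigma$. Then $\gamma(\sigma)$ belongs to $\dep^*$ and feeds $b$. The set
$\dep$ is \emph{sticky-join} if no marked variable occurs in two body-atoms of
a TGD of $\dep^*$.

\subsection{Persistence of Joins}

All three classes limit the equalities on which a derivation depends. An
equality between two copies of the same occurrence of a term costs nothing, so
we record where each occurrence comes from.

\begin{definition}[Trail]
Let position $i$ of a chase atom $\alpha$ hold a term outside $K$. If
$\alpha\in D$, or the term is born in $\alpha$, then $\tr(\alpha,i)$ is the
sequence $(\alpha)$. Otherwise, let $(\sigma,h)$ be the trigger of $\alpha$.
Position $i$ of $\head{\sigma}$ holds a frontier variable. If its first
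occurrence in the body is at position $i'$ of the atom $b$, then
$\tr(\alpha,i)=\alpha\cdot\tr(h(b),i')$.
\end{definition}

Under a trigger $(\sigma,h)$, the trail of an occurrence of a variable at
position $i$ of a body-atom $b$ is $\tr(h(b),i)$.

\begin{definition}[Persistence]
A trigger $(\sigma,h)$ \emph{compares} a term $t\notin K$ if some variable $V$
with $h(V)=t$ has two body occurrences with different trails. For $\alpha\in D$
let $J(\alpha)=\emptyset$. For other chase atoms, $J(\alpha)$ consists of the
terms compared by the trigger of $\alpha$ and the members of $J(\alpha')$ for
all parents $\alpha'$. The set $\dep$ is \emph{persistent} if
$J(\alpha)\subseteq\terms{\alpha}$ for every database and every chase atom
$\alpha$. It is \emph{null-persistent} if this inclusion holds for the nulls of
$J(\alpha)$.
\end{definition}

The members of $J(\alpha)$ occur in proper ancestors of $\alpha$, and a null
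that occurs in an atom is either born there or occurs in a parent. Hence:
\begin{itemize}
\item[(J1)] Every null in $J(\beta(z))$ precedes $z$.
\item[(J2)] If a null $z$ belongs to $\terms{\alpha}\cup J(\alpha)$, then
$J(\beta(z))\subseteq J(\alpha)$.
\end{itemize}

\begin{lemma}\label{lem:persistent}
Linear, sticky and sticky-join sets are persistent.
\end{lemma}

\begin{proof}
Let $\dep$ be linear. We claim that two positions of a chase atom that hold the
same term $t\notin K$ have the same trail. This is clear for database atoms and
for a null in its birth atom. Otherwise both trails continue at occurrences of
$t$ in the only parent, and induction applies. Thus no term is ever compared.

For the other two classes, suppose that
$t\in J(\alpha)\setminus\terms{\alpha}$. There are atoms
$\alpha=\alpha_0,\ldots,\alpha_e$, with triggers $(\sigma_j,h_j)$, such that
$\alpha_{j+1}$ is a parent of $\alpha_j$ and $(\sigma_e,h_e)$ compares $t$.

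Let $\dep$ be sticky. We show that every body variable of $\sigma_j$ mapped to
$t$ is marked. For $j=0$, such a variable is absent from the head. For the
inductive step, let $b\in\body{\sigma_j}$ be mapped to $\alpha_{j+1}$, and let
$V$ be a body variable of $\sigma_{j+1}$ mapped to $t$. At each head position
of $V$, the atom $\alpha_{j+1}$ has $t$. Since $t\notin K$, the atom $b$ has
there a variable mapped to $t$, which is marked. So $V$ is marked. For $j=e$ we
obtain a marked variable with two occurrences, a contradiction.

Let $\dep$ be sticky-join. We construct $\sigma^*_j=\gamma_j(\sigma_j)\in\dep^*$
and $h_j^*$ with $h_j=h_j^*\circ\gamma_j$ on the variables of $\sigma_j$,
starting with the identity $\gamma_0$. Given $b\in\body{\sigma_j^*}$ with
$h_j^*(b)=\alpha_{j+1}$, the maps $h_j^*$ and $h_{j+1}$ together unify $b$ and
$\head{\sigma_{j+1}}$. Hence they factor through a most general unifier
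$\gamma_{j+1}$. As $h_{j+1}$ sends the existential variables to distinct fresh
nulls, $\gamma_{j+1}$ satisfies the condition in the definition of $\dep^*$.
So $\sigma^*_{j+1}$ is in $\dep^*$ and feeds $b$. The induction of the previous
paragraph shows that all body variables of $\sigma_j^*$ mapped to $t$ are
marked. For $j=e$ we also know:
\begin{itemize}
\item[$(\dagger)$] some variable of $\sigma^*_j$ mapped to $t$ has two body
occurrences with different trails.
\end{itemize}
We show that $(\dagger)$ allows the chain to be extended. The variable is
marked, so both occurrences lie in one atom $b$, at positions $i$ and $i'$ say.
Put $\alpha_{j+1}=h_j^*(b)$. Since
$\tr(\alpha_{j+1},i)\neq\tr(\alpha_{j+1},i')$, this atom is not in $D$ and $t$
is not born in it. In its trigger $(\sigma_{j+1},h_{j+1})$, the head positions
$i$ and $i'$ therefore hold frontier variables whose first occurrences have
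different trails. The unifier $\gamma_{j+1}$ identifies these variables,
because $b$ has the same variable at $i$ and $i'$. So $(\dagger)$ holds for
$j+1$. We obtain an infinite sequence of ever earlier chase atoms, which is
impossible.
\end{proof}

Null-persistence is a weaker requirement. For instance, it holds for every set
of full TGDs. It also holds if the sticky or sticky-join condition is waived
for variables that have a body occurrence at a position where no chase places a
null. Indeed, the proof above, applied to a null $t$, never meets such a
variable.

\section{Polynomial Datalog Rewriting}\label{sec:rewriting}

We first define the objects that the program searches for. We then give the
program, and finally prove that it is sound and complete.

Fix \emph{names} $\nu_1,\nu_2,\ldots$ and an infinite set of
\emph{placeholders}. Constants and names are called \emph{visible}. A
\emph{pattern} is an atom over visible terms and placeholders. It is read with
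its placeholders existentially quantified, independently of all other patterns.
A pattern $a$ \emph{generalizes} $b$, written $a\preceq b$, if a substitution
that acts only on placeholders maps $a$ to $b$.

\begin{definition}[Step]
A \emph{step} $(\sigma,\theta)$ consists of $\sigma\in\dep$ and a map $\theta$
from its variables to visible terms and placeholders such that
(i)~distinct atoms of the set $\theta(\body{\sigma})$ share no placeholder, and
(ii)~the existential variables are mapped to distinct placeholders that do not
occur in $\theta(\body{\sigma})$.
\end{definition}

For a set $\Gamma$ of patterns, let $\Gamma^0$ consist of all generalizations
of its members. Obtain $\Gamma^{k+1}$ from $\Gamma^k$ by adding all
generalizations of $\theta(\head{\sigma})$, for every step with
$\theta(\body{\sigma})\subseteq\Gamma^k$. Let
$\Gamma^\infty=\bigcup_k\Gamma^k$. All these sets are closed under renaming of
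placeholders, and they have two further properties.
\begin{itemize}
\item[(C1)] If each member of $\Gamma$ generalizes a member of $\Lambda$, then
$\Gamma^k\subseteq\Lambda^k$ for all $k$.
\item[(C2)] If $\Gamma$ has at most $\omega$ visible terms outside $K$, then
$\Gamma^\infty=\Gamma^d$.
\end{itemize}
The first follows by induction on $k$. For the second, note that every visible
term of $\Gamma^\infty$ occurs in $\Gamma$ or in $K$. Up to renaming,
$\Gamma^\infty$ thus has at most $d$ patterns, so the sequence is stationary
from stage $d$ on.

\begin{definition}[Certificate]
Let $\Gamma$ be a set of patterns without names. For patterns
$a_1,\ldots,a_\ell$, write $\Gamma_i=\Gamma\cup\{a_1,\ldots,a_i\}$. The
sequence is a \emph{context} over $\Gamma$ if each $a_i$ arises from a pattern
of $\Gamma_{i-1}^\infty$ by replacing all occurrences of one placeholder
(possibly there are none) by $\nu_i$. It is a \emph{certificate} for $q$ if,
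moreover, $g(\body{q})\subseteq\Gamma_\ell^\infty$ for some map $g$ from the
variables of $q$ to visible terms. Its \emph{length} is $\ell$. It has
\emph{depth} $k$ if $\infty$ can be replaced by $k$ throughout.
\end{definition}

\begin{example}[Certificate]\label{ex:cert}
In the example of the introduction,
$\pr{contract}(*,\pr{acme},\pr{oslo})$ belongs to $D^1$. The single pattern
$\pr{contract}(\nu_1,\pr{acme},\pr{oslo})$ is a certificate of depth $2$, with
$g(Z)=\nu_1$.
\end{example}

The algorithm \textsf{Pattern-rewrite} takes $q$, $\dep$ and a number $w\geq0$
of rounds, and outputs the program $\Pi_w$ described next. For the moment we
allow \emph{auxiliary constants} that lie outside $\Delta_c$. They are the
names $\nu_1,\ldots,\nu_w$, the indices $1,\ldots,m$, the predicates of $\R$, a
padding symbol $\#$, and placeholders $*_{j,l}$ for $0\leq j\leq m$ and
$0\leq l\leq\omega$. The placeholders with first index $j$ form \emph{pool}
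$j$. An atom $a=r(t_1,\ldots,t_k)$ is encoded by the tuple
$\enc{a}=(r,t_1,\ldots,t_k,\#,\ldots,\#)$ of length $\omega+1$. Below,
$\tp{A}$, $\tp{B}$ and $\tp{G}=(G_0,\ldots,G_\omega)$ are tuples of $\omega+1$
variables.

\medskip\noindent
\textsc{Tables.} The predicate $\pr{vis}$ contains $K$, the names, and the
constants of the database; the latter are collected by the rules
$\pr{vis}(X_l)\la r(\tp{X})$. The predicate $\pr{dom}$ contains $\pr{vis}$ and
all auxiliary constants, and $\pr{dom}(\tp{A})$ abbreviates one atom per
component. For $j,j'\in[m]$ with $j\neq j'$, $0\leq l\leq\omega$ and $i\in[w]$,
we add
\[
\begin{array}{ll}
\pr{app}(j,\tp{G},X,X)\la\pr{vis}(X),\pr{dom}(\tp{G})\quad&
\pr{app}(j,\tp{G},*_{j,l},G_l)\la\pr{dom}(\tp{G})\\
\pr{sep}(j,j',\tp{A},\tp{B})\la\pr{dom}(\tp{A}),\pr{dom}(\tp{B})\quad&
\pr{sep}(j,j,\tp{A},\tp{A})\la\pr{dom}(\tp{A})\\
\pr{name}_i(X,X)\la\pr{vis}(X)&
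\pr{name}_i(*_{1,0},\nu_i)
\end{array}
\]
and the facts $\pr{name}_i(*_{1,l},*_{1,l})$ for $l\in[\omega]$. Thus
$\pr{app}$ applies the substitution $*_{j,l}\mapsto G_l$ to a term, $\pr{sep}$
says that two atoms use different pools or are equal, and $\pr{name}_i$
replaces $*_{1,0}$ by $\nu_i$.

\medskip\noindent
\textsc{Derivation Rules.} In round $i$, where $0\leq i\leq w$, a tuple
$\tp{C}$ of $i(\omega+1)$ variables holds the context. For every $r\in\R$ and
$j\in[m]$, and every TGD of $\dep$ with body $b_1,\ldots,b_e$, we add
\begin{align}
\pr{fact}_0(\enc{r(\tp{X})})&\la r(\tp{X})\label{r:db}\\
\pr{has}_i(\tp{C},j,\enc{r(\tp{Y})})&\la\pr{fact}_i(\tp{C},\enc{r(\tp{X})}),\
\textstyle\bigwedge_l\pr{app}(j,\tp{G},Y_l,X_l)\label{r:gen}\\
\pr{fact}_i(\tp{C},\enc{a})&\la\textstyle\bigwedge_{u}\pr{has}_i(\tp{C},P_u,\enc{b_u}),\
\bigwedge_{u<v}\pr{sep}(P_u,P_v,\enc{b_u},\enc{b_v}).\label{r:tgd}
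\end{align}
Here $P_1,\ldots,P_e$ are new variables, and $a$ is the head of the TGD with
its existential variables replaced by distinct placeholders of pool $0$.

\medskip\noindent
\textsc{Naming Rules.} For $i\in[w]$ and $r\in\R$, with $\tp{C}$ the context
tuple of round $i-1$, we add
\begin{align}
\pr{ctx}_i(\tp{C},\enc{r(\tp{X})})&\la\pr{has}_{i-1}(\tp{C},1,\enc{r(\tp{Y})}),\
\textstyle\bigwedge_l\pr{name}_i(Y_l,X_l)\label{r:name}\\
\pr{fact}_i(\tp{C},\tp{A},\tp{A})&\la\pr{ctx}_i(\tp{C},\tp{A})\label{r:new}\\
\pr{fact}_i(\tp{C},\tp{A},\tp{B})&\la\pr{ctx}_i(\tp{C},\tp{A}),\
\pr{fact}_{i-1}(\tp{C},\tp{B}).\label{r:old}
\end{align}

\noindent
\textsc{Goal Rules.} For $0\leq i\leq w$, with $V$ ranging over the variables
of $q$, we add
\begin{equation}
\pr{goal}\la\textstyle\bigwedge_{b\in\body{q}}\pr{has}_i(\tp{C},1,\enc{b}),\
\bigwedge_V\pr{vis}(V).\label{r:goal}
\end{equation}

The \emph{$k$-stage unrolling} $\Pi_w^k$ has copies $\pr{fact}_i^s$ and
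$\pr{has}_i^s$ for $0\leq s\leq k$. Rule~(\ref{r:gen}) is used within every
stage. Rule~(\ref{r:tgd}) reads stage $s<k$ and writes stage $s+1$, and a new
rule copies $\pr{fact}_i^s$ to $\pr{fact}_i^{s+1}$. Rules~(\ref{r:db}),
(\ref{r:new}) and~(\ref{r:old}) use stage $0$. Rules~(\ref{r:name})
and~(\ref{r:goal}) read stage $k$. This program is nonrecursive. Erasing the
stages turns its derivations into derivations of $\Pi_w$.

\begin{example}[Loss of soundness]
Add $\pr{supplier}(\pr{bolt})$ to the database of Example~\ref{ex:cert}. The
query $q'()\la\pr{party}(Z,\pr{acme}),\pr{party}(Z,\pr{bolt})$ is not entailed.
If the arguments $\tp{C}$ were dropped, the contracts of both suppliers would
receive the name $\nu_1$ in the same relation, and $q'$ would be accepted.
\end{example}

\begin{example}[Loss of completeness]
With $w=0$, the program of Example~\ref{ex:cert} derives
$\pr{audited}(*,\pr{acme})$ and $\pr{covers}(*,\pr{oslo})$, but
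rule~(\ref{r:goal}) cannot join them. A naming round is necessary.
\end{example}

The proof of correctness has three parts. We show that the program finds
exactly the certificates, that certificates are sound, and that every entailed
query has a suitable certificate.

\begin{lemma}\label{lem:program}
If $D\models\Pi_w$, then $q$ has a certificate over $D$ of length at most $w$.
If $q$ has a certificate over $D$ of length at most $w$ and depth $k$, then
$D\models\Pi_w^k$, and hence $D\models\Pi_w$.
\end{lemma}

\begin{proof}
For the first statement we prove the following by induction on derivations.
The context arguments of every derived $\pr{fact}_i$, $\pr{has}_i$ or
$\pr{ctx}_i$ atom have the form $\tp{c}=\enc{a_1}\cdots\enc{a_i}$ for a context
over $\Gamma=D$. Moreover, if $\pr{fact}_i(\tp{c},\tp{a})$ or
$\pr{has}_i(\tp{c},j,\tp{a})$ is derived, then $\tp{a}$ encodes a pattern of
$\Gamma_i^\infty$, which in the second case has all its placeholders in pool
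$j$.

Rules~(\ref{r:db}) and~(\ref{r:new}) produce members of $\Gamma_i$, and
rule~(\ref{r:old}) is covered by
$\Gamma_{i-1}^\infty\subseteq\Gamma_i^\infty$. In rule~(\ref{r:gen}), the
substitution $*_{j,l}\mapsto G_l$ maps $r(\tp{Y})$ to $r(\tp{X})$, so the new
pattern is a generalization. In rule~(\ref{r:tgd}), distinct instantiated
body-atoms use distinct pools, none of which is pool $0$. The rule therefore
performs a step. Rule~(\ref{r:name}) extends a context. This completes the
induction, and an application of rule~(\ref{r:goal}) now exhibits a
certificate.

For the second statement, take a certificate $a_1,\ldots,a_\ell$. Rename
placeholders so that each $a_i$ arises from a pattern over pool $1$ by
replacing $*_{1,0}$. Put $\tp{c}_i=\enc{a_1}\cdots\enc{a_i}$. We show, by
induction on $i$ and then on $s$, that each pattern of $\Gamma_i^s$ generalizes
some $b$ for which $\pr{fact}_i^s(\tp{c}_i,\enc{b})$ is derived. By
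rule~(\ref{r:gen}), it then follows that $\pr{has}_i^s(\tp{c}_i,j,\enc{a})$ is
derived for all $j\in[m]$ and all $a\in\Gamma_i^s$ with placeholders in pool
$j$.

For $i=s=0$ use rule~(\ref{r:db}). For $i>0$ and $s=0$, the hypothesis for
stage $k$ of round $i-1$ and rule~(\ref{r:name}) give $\pr{ctx}_i(\tp{c}_i)$,
and rules~(\ref{r:new}) and~(\ref{r:old}) apply. To pass from $s$ to $s+1$, old
patterns are copied, so consider a step $(\sigma,\theta)$ with
$\theta(\body{\sigma})\subseteq\Gamma_i^s$. Its at most $m$ distinct body-atoms
have disjoint placeholders. We can thus rename them into distinct pools, and
rename the existential placeholders into pool $0$. Rule~(\ref{r:tgd}) then
derives a renaming of $\theta(\head{\sigma})$. This completes the induction,
and rule~(\ref{r:goal}) fires in round $\ell$.
\end{proof}

\begin{lemma}\label{lem:sound}
If $q$ has a certificate over $D$, then $D\cup\dep\models q$.
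\end{lemma}

\begin{proof}
Let $I\supseteq D$ satisfy $\dep$, and let $\mu$ assign terms to names. Say
that a pattern \emph{holds} if $\mu$, together with the identity on constants
and some values for the placeholders, maps it into $I$. Generalizations of such
a pattern hold as well. Suppose that the body-atoms of a step hold. By
condition~(i), their values can be combined into one homomorphism from the body
to $I$. Since $I$ satisfies the TGD, condition~(ii) shows that the head holds.
So $\Gamma_i^\infty$ holds whenever $\Gamma_i$ does.

The set $\Gamma_0=D$ holds. Suppose that $\Gamma_{i-1}$ holds, and let $a_i$
arise from $a\in\Gamma_{i-1}^\infty$. The name $\nu_i$ occurs neither in
$\Gamma_{i-1}$ nor in $a$. Define $\mu(\nu_i)$ as the value of the replaced
placeholder in a witness for $a$, or arbitrarily if that placeholder does not
occur. Then $\Gamma_i$ holds. In the end $\mu\circ g$ maps $\body{q}$ into $I$.
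\end{proof}

For completeness we read patterns off the chase. Let $W$ be a finite set of
chase terms, whose nulls we treat as names. For a chase atom $\alpha$, obtain
the pattern $\alpha|_W$ as follows: whenever position $i$ holds a term
$t\notin W\cup K$, replace it by a placeholder indexed by the pair
$(t,\tr(\alpha,i))$. Observe that $\alpha|_U\preceq\alpha|_W$ whenever
$U\cap\terms{\alpha}\subseteq W$. Put
\[
B_W\ =\ \{\alpha|_W : \alpha\in D\}\ \cup\ \{\beta(z)|_W : z\in W\cap\Delta_z\}.
\]
The next lemma says that only the compared terms have to be visible.

\begin{lemma}\label{lem:transfer}
If $J(\alpha)\subseteq W$, then $\alpha|_W\in B_W^\infty$.
\end{lemma}

\begin{proof}
We use induction on the time at which $\alpha$ is added. If $\alpha\in D$, or
$\alpha$ is the birth atom of a null of $W$, then $\alpha|_W\in B_W$. Otherwise
let $(\sigma,h)$ be its trigger. Each parent $\alpha'$ has
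$J(\alpha')\subseteq W$, and so $\alpha'|_W\in B_W^\infty$.

Define $\theta$ as follows. For a body variable $V$ with $h(V)\in W\cup K$, let
$\theta(V)=h(V)$. For any other body variable, $h(V)\notin J(\alpha)$, so all
occurrences of $V$ have the same trail $\tau$. Let $\theta(V)$ be the
placeholder indexed by $(h(V),\tau)$. For an existential variable $Z$, let
$\theta(Z)$ be the placeholder indexed by $(h(Z),(\alpha))$.

Then $\theta(b)=h(b)|_W$ for every body-atom $b$. A trail starts with the atom
to which it belongs, so the patterns of distinct parents share no placeholder,
and none of them contains $\theta(Z)$. Hence $(\sigma,\theta)$ is a step.
Finally, $\theta(\head{\sigma})$ becomes $\alpha|_W$ when each frontier
placeholder with index $(t,\tau)$ is renamed to the one with index
$(t,\alpha\cdot\tau)$. This renaming is injective.
\end{proof}

\begin{lemma}\label{lem:complete}
Suppose that $D\cup\dep\models q$. Then $q$ has a certificate over $D$. If
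$\dep$ is null-persistent, it can be chosen of length at most $n$. If $\dep$ is
persistent, it can be chosen, in addition, as a certificate of depth $d$ over
both $D$ and $\{\alpha|_{W_0}:\alpha\in D\}$, for a set $W_0$ of constants at
most $n$ of which do not occur in $q$.
\end{lemma}

\begin{proof}
Let $h$ map $\body{q}$ into the chase, and let $W$ be the union of the sets
$\terms{\alpha}\cup J(\alpha)$ for $\alpha\in h(\body{q})$. Let $W_0$ be the
set of constants of $W$, and let $z_1,\ldots,z_\ell$ be its nulls in increasing
order. We identify $z_i$ with $\nu_i$, and put
\[
W_i=W_0\cup\{z_1,\ldots,z_i\},\qquad a_i=\beta(z_i)|_{W_i},\qquad
\Gamma=\{\alpha|_{W_0}:\alpha\in D\}.
\]
If $\dep$ is null-persistent, then every null of $W$ is the image of a
variable, so $\ell\leq n$. If $\dep$ is persistent, then every term of $W$ is
the image of a variable or a constant of $q$, so $W_0$ is as required.

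We claim that $J(\alpha)\subseteq W_i$ implies
$\alpha|_{W_i}\in\Gamma_i^\infty$, and that for persistent $\dep$ it implies
$\alpha|_{W_i}\in\Gamma_i^d$. Let $U=W_i\cap\terms{\alpha}$ if $\dep$ is
persistent, and $U=W_i$ otherwise. In both cases $J(\alpha)\subseteq U$ and
$\alpha|_U=\alpha|_{W_i}$. By Lemma~\ref{lem:transfer}, this pattern is in
$B_U^\infty$. In the persistent case $|U|\leq\omega$, so it is in $B_U^d$
by~(C2).

By~(C1), the claim follows once each member of $B_U$ generalizes a member of
$\Gamma_i$. For $\alpha'\in D$ we have $\alpha'|_U\preceq\alpha'|_{W_0}$. For a
null $z\in U$, take the largest $j\leq i$ with $\beta(z_j)=\beta(z)$. No null
of $\beta(z)$ is born after this atom, so
$U\cap\terms{\beta(z)}\subseteq W_j$. Hence $\beta(z)|_U\preceq a_j$, and the
claim is proved.

By (J1) and (J2) we have $J(\beta(z_i))\subseteq W_{i-1}$. The claim therefore
applies to $\beta(z_i)|_{W_{i-1}}$. All occurrences of $z_i$ in its birth atom
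have the same trail, so $a_i$ arises from this pattern by naming one
placeholder. Thus $a_1,\ldots,a_\ell$ is a context over $\Gamma$. For
$\alpha\in h(\body{q})$ we have $J(\alpha)\subseteq W_\ell$ and
$\alpha|_{W_\ell}=\alpha$. By the claim, the context is a certificate with
$g=h$, and it has depth $d$ if $\dep$ is persistent. By~(C1), it is also a
certificate over $D$, of the same depth.
\end{proof}

We can now state the main result. As its last step, \textsf{Pattern-rewrite}
removes the auxiliary constants in the way described in the proof.

\begin{theorem}\label{thm:main}
Given a BCQ $q$, a set $\dep$ of TGDs and a number $w$, the algorithm
\textsf{Pattern-rewrite} runs in time polynomial in $|q|+|\dep|+w$. The only
constants of its output $\Pi_w$, apart from those of $q$ and $\dep$, are two
fixed constants $0$ and $1$. The following hold for every database $D$.
\begin{enumerate}
\item For arbitrary $\dep$, we have $D\cup\dep\models q$ iff $D\models\Pi_w$
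for some $w$.
\item If $\dep$ is null-persistent, then $D\cup\dep\models q$ iff
$D\models\Pi_n$.
\item If $\dep$ is persistent, then also $D\models\Pi_n$ iff
$D\models\Pi_n^d$.
\end{enumerate}
In particular, under linear, sticky and sticky-join sets, a Datalog rewriting
that is equivalent to a data-independent unrolling of itself can be computed in
polynomial time.
\end{theorem}

\begin{proof}
There are polynomially many rules, each with polynomially many atoms of arity
$O((w+1)\omega)$, and they are written down directly. Every certificate has a
finite depth. Statements 1--3 thus follow from Lemmas~\ref{lem:program},
\ref{lem:sound} and~\ref{lem:complete}, and the last sentence follows from
Lemma~\ref{lem:persistent}.

It remains to remove the $M$ auxiliary constants. Let
$\lambda=\lceil\log_2(M+1)\rceil$. Encode $c\in\Delta_c$ by the tuple
$(c,0,\ldots,0)$ of length $\lambda+1$. Encode the $i$-th auxiliary constant by
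$0$ followed by the $\lambda$ binary digits of $i$. This encoding is injective,
even if $0$ and $1$ occur in $D$. In the atoms of derived predicates, replace
each constant by its code and each variable by $\lambda+1$ variables. The only
exceptions are the rules whose body is a database atom; in their heads, replace
$X$ by $(X,0,\ldots,0)$. By induction on derivations, the new program derives
exactly the codes of the facts derived by the old one. The same translation
applies to the unrollings.
\end{proof}

The algorithm does not compute the expansion $\dep^*$ and does not test whether
$\dep$ is sticky-join. It also handles queries with answer variables: put these
variables in the head of rule~(\ref{r:goal}), restrict them to the constants of
$D$ and $K$, and project away the code bits. The proofs above then apply to
each candidate answer.

\section{Removing Recursion}\label{sec:recursion}

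The program $\Pi_n$ is recursive, although the query it defines is not. In this
section we ask whether a small nonrecursive program, or a small first-order
sentence, could replace it.

Both lower bounds use the following family. Let $k\geq1$ and $b\geq2$. Let
$\tp{X},\tp{Y},\tp{Z}$ be tuples of $k$ variables, and let
$\tp{U}=(U_1,\ldots,U_b)$. The set $\dep_{k,b}$ consists of the TGDs
\[
\begin{array}{rcl}
g_k(\tp{X},\tp{U}),\,g_k(\tp{Y},\tp{U}),\,t(\tp{X},\tp{Y},\tp{Z})&\ra&
g_{3k}(\tp{X},\tp{Y},\tp{Z},\tp{U})\\
g_i(U_l,V_2,\ldots,V_i,\tp{U})&\ra&g_{i-1}(V_2,\ldots,V_i,\tp{U})
\end{array}
\]
for $k<i\leq3k$ and $l\in[b]$. The query is
$q_{k,b}()\la g_k(\tp{X},\tp{U}),\pr{out}(\tp{X})$. Every body variable occurs
in the head, and unification preserves this. No variable is ever marked, so
$\dep_{k,b}$ is both sticky and sticky-join. Carrying the domain along in extra
arguments is the device used in the hardness proof of~\cite{CGP10}.

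Circuits have fan-in two, and their inputs are counted as gates. Let $C$ be a
monotone circuit with fewer than $b^k$ gates. Identify the gates with distinct
tuples of $[b]^k$, and let $\tp{e}$ be an unused tuple. For an input $x$ and a
gate $\tp{o}$, the database $D(C,x,\tp{o})$ contains:
\begin{itemize}
\item $g_k(\tp{e},1,\ldots,b)$ and $\pr{out}(\tp{o})$;
\item $t(\tp{u},\tp{u}',\tp{v})$ for each gate $\tp{v}=\tp{u}\wedge\tp{u}'$;
\item $t(\tp{u},\tp{u},\tp{v})$ and $t(\tp{u}',\tp{u}',\tp{v})$ for each gate
$\tp{v}=\tp{u}\vee\tp{u}'$;
\item $t(\tp{e},\tp{e},\tp{v})$ for each input gate $\tp{v}$ that is true in
$x$.
\end{itemize}

\begin{lemma}\label{lem:circuit}
$D(C,x,\tp{o})\cup\dep_{k,b}\models q_{k,b}$ iff gate $\tp{o}$ is true on input
$x$.
\end{lemma}

\begin{proof}
In every derived atom, $\tp{U}$ is instantiated by $(1,\ldots,b)$. The TGDs of
the second kind can therefore always delete the first argument, and in $2k$
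applications they delete $\tp{X}$ and $\tp{Y}$. So the tuples $\tp{v}$ for
which $g_k(\tp{v},1,\ldots,b)$ is derived form the least set that contains
$\tp{e}$, and that contains $\tp{v}$ whenever it contains $\tp{u}$ and
$\tp{u}'$ for some fact $t(\tp{u},\tp{u}',\tp{v})$. This set consists of
$\tp{e}$ and the true gates.
\end{proof}

\subsection{Nonrecursive Datalog}

We use the depth lower bound of Raz and McKenzie~\cite{RM99} for functions in
monotone polynomial time, in the following form. \emph{There is
$\varepsilon>0$ such that, for all sufficiently large $N$, some Boolean
function has a monotone circuit with at most $N$ gates, but no monotone circuit
of depth less than $N^\varepsilon$.} A \emph{built-in} predicate is one whose
interpretation does not depend on the database, such as $\neq$ or an order.

\begin{theorem}\label{thm:ndl}
\begin{enumerate}
\item Under linear, sticky and sticky-join sets, every BCQ has a nonrecursive
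Datalog rewriting, with the additional constants $0$ and $1$, of size
$(|K|+2\omega)^\omega\cdot(|q|+|\dep|)^{O(1)}$. For constant-free TGDs, the
first factor is $2^{O(\omega\log\omega)}$.
\item For $\omega=4k$, the constant-free set $\dep_{k,k}$ and the query
$q_{k,k}$ have arity $\omega$ and size $O(\omega^3)$. Each of their
nonrecursive Datalog rewritings has size $2^{\Omega(\omega\log\omega)}$, even
if it may use arbitrary constants and built-in predicates.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first statement take $\Pi_n^d$, which has size
$O(d\cdot|\Pi_n|)$, and apply Theorem~\ref{thm:main}.

For the second, let $N=k^k-1$, and let $C$ be a circuit given by the theorem of
Raz and McKenzie, with output gate $\tp{o}$. The databases $D(C,x,\tp{o})$ all
have the set of constants $[k]$. Each ground database atom belongs to all of
them, belongs to none, or is present exactly when one particular bit of $x$ is
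true.

Let $\Pi$ be a nonrecursive rewriting of size $s$. Ground it over $[k]$ and its
own constants, that is, over at most $k+s$ elements. Ground built-in atoms are
truth values. Each ground atom of a derived predicate is a disjunction of at
most $s(k+s)^s$ conjunctions, each of at most $s$ atoms with earlier
predicates. Balanced trees compute it from these atoms in depth
$O(s\log(k+s))$. There are at most $s$ predicates, so $\pr{goal}$ is computed
from $x$ by a monotone circuit of depth $O(s^2\log(k+s))$.

By Lemma~\ref{lem:circuit}, this circuit computes the same function as $C$.
Hence $s^2\log(k+s)=\Omega(N^\varepsilon)$. For large $k$ this gives
$s\geq N^{\varepsilon/3}=2^{\Omega(k\log k)}$.
\end{proof}

The theorem locates the threshold for polynomial nonrecursive rewritings.
Consider the inputs of size at most $s$ and arity at most $f(s)$ whose TGDs
form a constant-free sticky-join set. They have nonrecursive Datalog rewritings
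of size $s^{O(1)}$ iff $f(s)=O(\log s/\log\log s)$. Indeed, this condition is
equivalent to $f(s)\log f(s)=O(\log s)$. If it fails, apply the second
statement with the largest $k$ that respects both bounds.

\subsection{First-Order Queries}

Negation takes us outside monotone circuits. The question then turns out to be
equivalent to an open problem of complexity theory. Let \textsc{polyl} be the
class of problems decidable in deterministic space $(\log N)^{O(1)}$ on inputs
of length $N$.

\begin{theorem}\label{thm:fo}
The following are equivalent, and they remain so with ``sticky'' in place of
``sticky-join''.
\begin{enumerate}
\item There is a polynomial $p$ such that every BCQ $q$ has, under every
sticky-join set $\dep$, a first-order rewriting (constants allowed) of size at
most $p(|q|+|\dep|)$.
\item $\textsc{ptime}\subseteq\textsc{polyl}$.
\end{enumerate}
\end{theorem}

\begin{proof}
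$(1\Rightarrow2)$ Evaluating monotone circuits is \textsc{ptime}-complete under
logspace reductions~\cite{Gol77}, so it suffices to do this in \textsc{polyl}.
Let $C$ have $N$ gates, let $x$ be its input, and put
$k=\lceil\log_2(N+1)\rceil$. The rewriting of $q_{k,2}$ under $\dep_{k,2}$ has
size $k^{O(1)}$. We do not know this sentence, but we can search for it, in the
manner of Karp and Lipton~\cite{KL80}.

Enumerate all sentences $\varphi$ within the size bound, up to renaming of
variables and of constants other than $1$ and $2$. Assign to each gate $\tp{v}$
the truth value of $\varphi$ in $D(C,x,\tp{v})$. Test whether these values
agree with $x$ and satisfy the equation of every gate. The values are
recomputed when needed, so space $k^{O(1)}$ suffices. By
Lemma~\ref{lem:circuit}, the true rewriting passes the test. Since $C$ is
acyclic, any sentence that passes it gives the correct value of the output
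gate.

$(2\Rightarrow1)$ Let $\dep$ be persistent. Let $K'$ be the set of constants of
$q$ and $\dep$, and let $S$ extend $K'$ by new constants $c_1,\ldots,c_n$. Let
$\mathcal{P}$ be the set of patterns over $S$ and $\omega$ fixed placeholders.
For $T\subseteq\mathcal{P}$, obtain the database $D_T$ by turning the
placeholders into fresh constants, separately for each pattern. For a map
$f:S\ra\Delta_c$ that fixes $K'$, let $T(f)$ consist of those $a\in\mathcal{P}$
for which $f(a)$ generalizes an atom of $D$. We claim that
\[
D\cup\dep\models q\quad\text{iff}\quad
D_{T(f)}\cup\dep\models q\ \text{ for some }f,
\]
and that $f$ may be chosen with values among $K'$, $0$ and the constants of
$D$.

From right to left, $f$ extends to a map that sends $D_{T(f)}$ into $D$ and
fixes $K'$, and such maps preserve entailment. From left to right, take $W_0$
from Lemma~\ref{lem:complete}. Let $f$ map some of the $c_i$ bijectively onto
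$W_0\setminus K'$, and the others to $0$. Rename the members of
$W_0\setminus K'$ to the corresponding $c_i$. Each pattern $\alpha|_{W_0}$ with
$\alpha\in D$ then generalizes an atom of $D_{T(f)}$. By~(C1), the renamed
certificate is a certificate over $D_{T(f)}$, and Lemma~\ref{lem:sound} proves
the claim.

Write $s=|q|+|\dep|$. Represent $T$ by a bit table in which the address of a
pattern is the concatenation of binary codes for its predicate and its
arguments. Both $D_T$ and the table have size $2^{s^{O(1)}}$, and $\Pi_n$ can
be evaluated on $D_T$ in time $2^{s^{O(1)}}$. Thus, for a suitable polynomial
$p'$, the triples $(q,\dep,T)$ with $D_T\models\Pi_n$, padded to length
$2^{p'(s)}$, form a language in \textsc{ptime}. By assumption, a machine
decides it in space $s^{O(1)}$. A configuration of this machine, including the
binary address of its input head, has $s^{O(1)}$ bits. We represent bits by
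variables restricted to the constants $0$ and $1$.

Introduce free variables for $f(c_1),\ldots,f(c_n)$. The bit of $T(f)$ at a
given address is defined by a formula of size $s^{O(1)}$. This formula
quantifies existentially over values for the $\omega$ placeholders and over the
arguments $Y_1,Y_2,\ldots$ of an atom. It asserts $r(\tp{Y})$ for the predicate
$r$ named in the address, and equates each $Y_l$ with the value of the $l$-th
symbol of the address. Each of these choices is a disjunction over polynomially
many cases. The rest of the input is a fixed string of polynomial length, plus
padding. So the successor relation on configurations has a formula of size
$s^{O(1)}$.

The repeated-squaring construction of Stockmeyer and Meyer~\cite{SM73}, which
uses the successor formula only once, now expresses acceptance in size
$s^{O(1)}$. Quantify the $n$ free variables existentially. By the claim and
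Theorem~\ref{thm:main}, the resulting sentence is a rewriting.
\end{proof}

\section{Future Work}

Our results are theoretical, and the algorithm has not been implemented. As
written, $\Pi_n$ explores every context. A practical version would need
goal-directed evaluation, and could reduce the number of rounds by first
applying the query elimination of~\cite{GOP11} where it is available. On the
theoretical side, the constants in the exponents of Theorem~\ref{thm:ndl} do
not match. It would also be interesting to know which other classes of TGDs
with \textsc{exptime} query answering admit certificates of polynomial length,
possibly after allowing names to be released and reused.

\begin{thebibliography}{99}\small

\bibitem{AOS18} S.~Ahmetaj, M.~Ortiz, and M.~\v{S}imkus. Rewriting guarded
existential rules into small Datalog programs. In \emph{ICDT}, 2018.

\bibitem{BM21} L.~Bertossi and M.~Milani. Extending sticky-Datalog$^\pm$ via
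finite-position selection functions: tractability, algorithms, and
optimization. arXiv:2108.00903, 2021.

\bibitem{BKKPZ18} M.~Bienvenu, S.~Kikot, R.~Kontchakov, V.~Podolskii, and
M.~Zakharyaschev. Ontology-mediated queries: combined complexity and
succinctness of rewritings via circuit complexity. \emph{J.~ACM}, 65(5), 2018.

\bibitem{CGP10} A.~Cal\`i, G.~Gottlob, and A.~Pieris. Advanced processing for
ontological queries. \emph{PVLDB}, 3(1), 2010.

\bibitem{CGP12} A.~Cal\`i, G.~Gottlob, and A.~Pieris. Towards more expressive
ontology languages: the query answering problem. \emph{Artif.\ Intell.},
193:87--128, 2012.

\bibitem{CDLLR07} D.~Calvanese, G.~De Giacomo, D.~Lembo, M.~Lenzerini, and
R.~Rosati. Tractable reasoning and efficient query answering in description
logics: the DL-Lite family. \emph{J.~Autom.\ Reasoning}, 39(3), 2007.

\bibitem{FKMP05} R.~Fagin, P.~Kolaitis, R.~Miller, and L.~Popa. Data exchange:
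semantics and query answering. \emph{Theor.\ Comput.\ Sci.}, 336(1), 2005.

\bibitem{Gol77} L.~Goldschlager. The monotone and planar circuit value problems
are log space complete for P. \emph{SIGACT News}, 9(2), 1977.

\bibitem{Price14} G.~Gottlob, S.~Kikot, R.~Kontchakov, V.~Podolskii,
T.~Schwentick, and M.~Zakharyaschev. The price of query rewriting in
ontology-based data access. \emph{Artif.\ Intell.}, 213, 2014.

\bibitem{GMP14} G.~Gottlob, M.~Manna, and A.~Pieris. Polynomial combined
rewritings for existential rules. In \emph{KR}, 2014.

\bibitem{GMP23} G.~Gottlob, M.~Manna, and A.~Pieris. Polynomial combined
first-order rewritings for linear and guarded existential rules.
\emph{Artif.\ Intell.}, 321, 2023.

\bibitem{GOP11} G.~Gottlob, G.~Orsi, and A.~Pieris. Ontological queries:
rewriting and optimization (extended version). arXiv:1112.0343, 2011.

\bibitem{GOP14} G.~Gottlob, G.~Orsi, and A.~Pieris. Query rewriting and
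optimization for ontological databases. \emph{ACM Trans.\ Database Syst.},
39(3), 2014. arXiv:1405.2848.

\bibitem{GS12} G.~Gottlob and T.~Schwentick. Rewriting ontological queries into
small nonrecursive Datalog programs. In \emph{KR}, 2012. arXiv:1106.3767.

\bibitem{KL80} R.~Karp and R.~Lipton. Some connections between nonuniform and
uniform complexity classes. In \emph{STOC}, 1980.

\bibitem{KKPZ12} S.~Kikot, R.~Kontchakov, V.~Podolskii, and M.~Zakharyaschev.
Exponential lower bounds and separation for query rewriting. In \emph{ICALP},
2012. arXiv:1202.4193.

\bibitem{KLMT15} M.~K\"onig, M.~Lecl\`ere, M.-L.~Mugnier, and M.~Thomazo.
Sound, complete and minimal UCQ-rewriting for existential rules.
\emph{Semantic Web}, 6(5), 2015.

\bibitem{LMTV12} N.~Leone, M.~Manna, G.~Terracina, and P.~Veltri. Efficiently
computable Datalog$^\exists$ programs. In \emph{KR}, 2012.

\bibitem{OP11} G.~Orsi and A.~Pieris. Optimizing query answering under
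ontological constraints. \emph{PVLDB}, 4(11), 2011.

\bibitem{RM99} R.~Raz and P.~McKenzie. Separation of the monotone NC hierarchy.
\emph{Combinatorica}, 19(3):403--435, 1999.

\bibitem{SM73} L.~Stockmeyer and A.~Meyer. Word problems requiring exponential
time. In \emph{STOC}, 1973.

\end{thebibliography}

\end{document}
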